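\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\DIS}{\mathrm{DIS}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{A Short Analysis of Active Learning with Logged Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the algorithm of Yan, Chaudhuri and Javidi for active learning
with logged data. Its consistency and label complexity were originally
derived from fifteen auxiliary statements. We derive both from three short
lemmas, each proved from scratch. The consistency theorem is proved exactly
as stated. The label complexity bound is false as printed, because two terms
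are lost in the original proof. We give counterexamples, and prove the bound
with these two terms restored and another term removed.
\end{abstract}

\section{Introduction}

We study a learner who inherits a dataset in which labels were revealed by a
known policy, and who may request further labels from a stream of fresh
examples. The learner wants a classifier that is accurate on the whole
population, including the parts that the policy rarely labeled, and pays only
for the new labels.

Yan, Chaudhuri and Javidi \cite{YCJ18} gave an algorithm for this problem
with two guarantees: a bound on the excess error of its output (their
Theorem~1) and a bound on the number of labels it requests (their Theorem~3).
Their proof computes the mean and variance of a weighted error estimator,
develops several deviation bounds, and combines them through separate
estimates for the empirical minimizer and for the other candidates.

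How much of this is needed? We show that one property of the algorithm is
enough. Among the current candidates, its elimination threshold is larger
than the estimation error and not much larger than its own population
version. The first fact keeps the best classifier alive. Together, the two
facts give one inequality in one unknown, the excess error of the worst
survivor. Both guarantees follow by solving it.

The algorithm is unchanged, and we obtain the consistency theorem at full
strength. The label complexity theorem cannot be obtained word for word,
since it has counterexamples. We prove a corrected bound, which is stronger
than the one the original argument supports. It implies the printed bound
when the logged dataset is at most logarithmically larger than the stream and
the disagreement coefficient is at least one.

\section{Preliminaries}

\subsection{Problem Setup}

Let $\cH$ be a finite class of functions $\cX\to\{0,1\}$. All examples
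$(X_t,Y_t)$ are independent copies of a pair $(X,Y)$. There are $m$
\emph{logged} examples. For each of them the learner sees $X_t$ and a bit
$Z_t$, and sees $Y_t$ if $Z_t=1$. The bits are drawn independently with
$\Pr(Z_t=1\mid X_t,Y_t)=Q_0(X_t)$, where $Q_0:\cX\to[0,1]$ is known. Then $n$
\emph{online} examples arrive, whose labels are seen only on request. We
write $U$ for the number of requests.

Let $l(h)=\Pr(h(X)\ne Y)$, let $h^\star$ minimize $l$ over $\cH$, and put
$\nu=l(h^\star)$. As in \cite{YCJ18}, $n=2^K-1$ with
$K=\lceil\log_2 n\rceil\ge2$, and $\alpha=2m/(3n)$ is a positive integer.

\subsection{Additional Notation}

Put $\rho(h,g)=\Pr(h(X)\ne g(X))$, so that $\rho(h,g)\le l(h)+l(g)$. Let
$B(h,r)=\{g\in\cH:\rho(h,g)\le r\}$. For $V\subseteq\cH$, let $\DIS(V)$ be
the set of points where two members of $V$ differ. We use
$\sup\emptyset=0$ and $\inf\emptyset=\infty$. For a confidence parameter
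$\delta\in(0,1)$, put
\[
\delta_k=\frac{\delta}{(k+1)(k+2)},\qquad
L_k=\log\frac{2|\cH|}{\delta_k},\qquad
\Lambda=\log\frac{K|\cH|}{\delta}.
\]
Then $\sum_k\delta_k\le\delta$. Also $L_0\le\dots\le L_K\le5\Lambda$, because
$2(K+1)(K+2)\le 6K^2\le K^5$.

The paper \cite{YCJ18} uses two sufficiently large absolute constants,
$\gamma_0$ in the algorithm and $\gamma_2$ in the bounds. We allow any
$\gamma_0\ge14$ and $\gamma_2\ge9\gamma_0^2$.

\section{Algorithm}

\subsection{Main Ideas of the Analysis}

The algorithm runs in rounds and eliminates candidates using a fresh block of
data in each round. Like the original proof, ours is an induction over the
rounds. Three changes shorten it.

\subsubsection*{Key Idea 1: One Deviation Bound, for Candidates Only}
We condition on the past and compare only current candidates. The estimated
error difference of two candidates and their empirical disagreement are then
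sums with the same bound on their terms and the same total absolute mean.
One inequality gives both the same deviation. No separate variance
calculation, pair-dependent suprema or second dataset with true labels is
needed.

\subsubsection*{Key Idea 2: The Worst Survivor}
The best classifier and the empirical minimizer both survive each round. So
every distance in the argument is controlled by the error of the worst
survivor, and it suffices to bound that one number. This removes the separate
analysis of the empirical minimizer, as well as the additional generalization
inequality in terms of $\nu$ on which that analysis rests.

\subsubsection*{Key Idea 3: Counting All Queries at Once}
We replace the radius of each candidate set by a deterministic bound with no
square root. The queries of all rounds are then dominated by a single sum of
independent indicators, whose mean is immediate.

\subsection{Details of the Algorithm}

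We restate Algorithm~1 of \cite{YCJ18}. The data are split into disjoint
blocks $S_0,\dots,S_K$. Block $S_k$ has $m_k$ logged examples and the next
$n_k$ online examples, where
\[
m_0=m/3,\quad n_0=0,\qquad\text{and}\qquad
n_k=2^{k-1},\quad m_k=\alpha n_k\quad(1\le k\le K).
\]
Start with $V_0=\cH$ and $D_0=\cX$. Round $k=0,\dots,K$ is as follows.
\begin{enumerate}
\item Let $\xi_k=\inf_{x\in D_k}Q_0(x)$. If $k\ge1$, let
$Q_k(x)=\One\{Q_0(x)\le\xi_k+1/\alpha\}$.
\item For each online example in $S_k$, set $Z_t=Q_k(X_t)$. If $Z_t=1$ and
$X_t\in D_k$, request the label and set $\tilde Y_t=Y_t$. If $Z_t=1$ and
$X_t\notin D_k$, infer $\tilde Y_t=\hat h_{k-1}(X_t)$. For logged examples
with $Z_t=1$, set $\tilde Y_t=Y_t$.
\item With $w_k=m_kQ_0+n_kQ_k$, and omitting terms with $Z_t=0$ from
$\hat l_k$, define
\begin{align*}
\hat l_k(h)&=\sum_{t\in S_k}\frac{Z_t\One\{h(X_t)\ne\tilde Y_t\}}{w_k(X_t)},
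&\hat\rho_k(h,g)&=\sum_{t\in S_k}\frac{\One\{h(X_t)\ne g(X_t)\}}{m_k+n_k},\\
\sigma_k&=\frac{L_k}{m_k\xi_k+n_k},
&\Delta_k(h,g)&=\gamma_0\Bigl(\sigma_k+\sqrt{\sigma_k\hat\rho_k(h,g)}\Bigr).
\end{align*}
\item Let $\hat h_k$ minimize $\hat l_k$ over $V_k$, and set
\[
V_{k+1}=\{h\in V_k:\hat l_k(h)-\hat l_k(\hat h_k)\le\Delta_k(h,\hat h_k)\},
\qquad D_{k+1}=\DIS(V_{k+1}).
\]
\end{enumerate}
The output is $\hat h=\hat h_K$. The set $V_{K+1}$ is used only in the
analysis. If $\xi_0=0$, then $\sigma_0=\Delta_0=\infty$, round $0$ eliminates
nothing, and our claims about that round hold trivially.

\section{Analysis}

\subsection{Consistency}

Following \cite{YCJ18}, set $\DIS_0=\cX$ and, for $1\le k\le K$,
\[
\zeta_k=\sup_{x\in\DIS_{k-1}}\frac{L_k}{m_{k-1}Q_0(x)+n_{k-1}},\quad
\epsilon_k=\gamma_2\bigl(\zeta_k+\sqrt{\zeta_k\nu}\bigr),\quad
\DIS_k=\DIS(B(h^\star,2\nu+\epsilon_k)).
\]
These quantities are deterministic. The next result is Theorem~1 of
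\cite{YCJ18}.

\begin{thm}\label{thm:consistency}
With probability at least $1-\delta$,
\[
l(\hat h)\le\nu+15\gamma_2\bigl(\bar\sigma+\sqrt{\bar\sigma\nu}\bigr),
\qquad\text{where}\quad
\bar\sigma=\sup_{x\in\DIS_K}\frac{\log(K|\cH|/\delta)}{mQ_0(x)+n}.
\]
\end{thm}

\subsection{Label Complexity}

\begin{defn}[\cite{YCJ18}]\label{def:theta}
For $A'\subseteq\cX$ let
$R(A')=\{x\in A':Q_0(x)\le\inf_{A'}Q_0+1/\alpha\}$. Let $A(r)$ be the union
of $R(A')$ over all $A'\subseteq\DIS(B(h^\star,r))$. For $r_0\ge2\nu$, the
\emph{adjusted disagreement coefficient} is
$\tilde\theta(r_0,\alpha)=\sup_{r>r_0}\Pr(A(r))/r$.
\end{defn}

The coefficient is finite, since $\Pr(A(r))\le|\cH|r$. Define also
\[
\zeta=\sup_{x\in\DIS_1}\frac1{\alpha Q_0(x)+1},\qquad
\zeta'=\sup_{x\in\DIS_{K-1}}\frac1{\alpha Q_0(x)+1}.
\]

\begin{thm}\label{thm:labels}
With probability at least $1-\delta$, for all $r\ge2\nu$,
\begin{equation}\label{eq:general}
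U\le30\gamma_2\,\tilde\theta(r,\alpha)\,(nr+K\zeta\Lambda)
+3\log\frac4\delta.
\end{equation}
In particular, with $c_1=900\gamma_2^2$,
\begin{equation}\label{eq:labels}
U\le c_1\tilde\theta(2\nu+\epsilon_K,\alpha)\,
(n\nu+K\zeta\Lambda+\zeta'\Lambda)+3\log\frac4\delta.
\end{equation}
\end{thm}

\subsection{Remarks}

\paragraph{Comparison with the printed bound.}
With $K$ written for $\log n$, which affects only constants, Theorem~3 of
\cite{YCJ18} asserts that with probability at least $1-\delta$,
\begin{equation}\label{eq:printed}
U\le c_1\tilde\theta(2\nu+\epsilon_K,\alpha)
\Bigl(n\nu+K\zeta\Lambda+K\sqrt{n\nu\zeta\Lambda}\Bigr).
\end{equation}
Bound \eqref{eq:labels} has no square-root term, but has two other terms.
Each corresponds to a gap in the original proof. First, that proof obtains an
additive $2\log(4/\delta_k)$ in every round and then drops these terms.
Second, it replaces suprema over $\DIS_k$ by suprema over $\DIS_1$, although
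the sets $\DIS_k$ need not be nested. Neither of our two terms can be deleted.

\begin{prop}\label{prop:false}
Let $c_1$ be any constant.
\begin{enumerate}
\item[(a)] There is an instance with $\zeta'=\zeta$ on which
\eqref{eq:printed} fails with probability greater than $\delta$.
\item[(b)] There are instances with $\delta=1/4$ and arbitrarily large $n$ on
which, with probability greater than $\delta$, $U$ exceeds the right side of
\eqref{eq:printed} by at least $n/4$.
\end{enumerate}
\end{prop}

If we grant the nesting used in \cite{YCJ18}, then $\zeta'\le\zeta$ and the
term $\zeta'\Lambda$ is absorbed. Bound \eqref{eq:labels} then improves on
what the original argument gives: the square-root term is gone, and the
additive term has order $\log(4/\delta)$ instead of $K\log(K/\delta)$. Nesting
can also be enforced by intersecting each $\DIS_k$ with $\DIS_{k-1}$ in its
definition. The proofs of both theorems still apply, because the sets $D_k$
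decrease.

Bound \eqref{eq:printed} itself follows, with a larger absolute constant,
whenever $\alpha\le K$ and $\tilde\theta(2\nu+\epsilon_K,\alpha)\ge1$. Indeed,
if $\DIS_1\ne\emptyset$ then $K\zeta\ge1/2$, which absorbs both $\zeta'\le1$
and $\log(4/\delta)\le2\Lambda$. If $\DIS_1=\emptyset$, then $U=0$ with
probability at least $1-\delta$ by Lemma~\ref{lem:survivors}.

\paragraph{The adjusted coefficient.}
Definition~\ref{def:theta} allows $A'$ to be a singleton. Hence
$A(r)=\DIS(B(h^\star,r))$, and $\tilde\theta$ is just the standard
disagreement coefficient. Our proof also covers a version that does reflect
the query rule: take the union only over $A'=\DIS(V)$ with
$h^\star\in V\subseteq B(h^\star,r)$. Theorem~\ref{thm:labels} and its proof
hold unchanged for this set, which can be strictly smaller. For example, if
$\alpha>1$ and $\cH$ consists of two classifiers that differ at two points,
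with $Q_0=0$ and $Q_0=1$, then the second point is omitted.

\section{Related Work}

The closest work is \cite{YCJ18}. The setting, the algorithm and the form of
the guarantees come from there. So do two observations used in
Lemma~\ref{lem:threshold}: the query rule keeps $w_k$ large on $D_k$, and
inferred labels cancel in error differences. The same authors later obtained
sharper guarantees for a different algorithm, using clipped weights and a
second-moment regularizer \cite{YCJ19}. We know of no other proof of the two
theorems treated here, and of no earlier correction of \eqref{eq:printed}.

Disagreement-based active learning goes back to \cite{CAL94,BBL09,DHM07}. The
disagreement coefficient is due to Hanneke \cite{H07}, whose survey
\cite{H14} presents the usual way of turning a radius into a query count. A
threshold of the form $\Delta_k$ appears in \cite{ZC14}. The estimator
$\hat l_k$ and the identity behind its unbiasedness are due to Veach and
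Guibas \cite{VG95}.

Our tools are classical. Lemma~\ref{lem:bernstein} is a form of Bernstein's
inequality with the usual exponential-moment proof. Bounding excess error
through the diameter of a set of near-minimizers, and solving the resulting
inequality, is the localization method; see Koltchinskii \cite{K06,K10}.
Lemma~\ref{lem:survivors} is an elementary instance of it. Our contribution
is the reduction of the whole analysis to these two steps, together with the
corrected label bound and the counterexamples.

\section{Conclusion and Future Work}

Both guarantees for active learning with logged data follow from a two-sided
bound on the elimination threshold and one inequality for the worst survivor.
The argument uses a fresh block of data in every round. It would be
interesting to find an equally short analysis of the algorithm of
\cite{YCJ19}, which reuses data across rounds.

\appendix

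\section{Deviation Bounds}

\begin{lem}\label{lem:bernstein}
Let $W$ be a finite sum of independent variables $W_t$ with $|W_t|\le b$, and
let $\mu=\sum_t\E|W_t|$. For $u>0$, with probability at least $1-2e^{-u}$,
\[
|W-\E W|\le bu+2\sqrt{b\mu u}.
\]
\end{lem}

\begin{proof}
Let $\lambda=1/(b+\sqrt{b\mu/u})$. Since $|\lambda W_t|\le1$, and
$e^z\le1+z+z^2$ for $|z|\le1$, we have
$\E e^{\lambda W_t}\le\exp(\lambda\E W_t+\lambda^2b\,\E|W_t|)$. By
independence and Markov's inequality, except with probability $e^{-u}$,
\[
W-\E W\le\lambda b\mu+u/\lambda\le bu+2\sqrt{b\mu u}.
\]
Apply the same bound to $-W$.
\end{proof}

\begin{lem}\label{lem:threshold}
There is an event $\cE$ of probability at least $1-\delta/2$ on which, for
all $0\le k\le K$ and all $h,g\in V_k$,
\begin{equation}\label{eq:threshold}
\bigl|\hat l_k(h)-\hat l_k(g)-l(h)+l(g)\bigr|
\;\le\;\Delta_k(h,g)
\;\le\;\gamma_0\Bigl(3\sigma_k+\sqrt{\sigma_k\rho(h,g)}\Bigr).
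\end{equation}
\end{lem}

\begin{proof}
Condition on the blocks before $S_k$. This fixes $V_k$, $D_k$ and $Q_k$, and
leaves the triples $(X_t,Y_t,Z_t)$ of $S_k$ independent. The case $h=g$ is
trivial, so fix distinct $h,g\in V_k$.

Put $N=m_k\xi_k+n_k$. Then $w_k(x)\ge N$ for $x\in D_k$. This is clear if
$k=0$ or $Q_k(x)=1$, and otherwise $m_kQ_0(x)>m_k(\xi_k+1/\alpha)=N$.

The function $f(x,y)=\One\{h(x)\ne y\}-\One\{g(x)\ne y\}$ vanishes for
$x\notin D_k$, which is the only place where labels are inferred. Hence
\[
\hat l_k(h)-\hat l_k(g)=\sum_{t\in S_k}\frac{Z_tf(X_t,Y_t)}{w_k(X_t)},
\qquad
\hat\rho_k(h,g)=\sum_{t\in S_k}\frac{|f(X_t,Y_t)|}{m_k+n_k}.
\]
Every summand has absolute value at most $1/N$. The probabilities
$\Pr(Z_t=1\mid X_t=x,Y_t=y)$ add up over the block to $w_k(x)$, so
\[
\sum_{t\in S_k}\E\frac{Z_t\phi(X_t,Y_t)}{w_k(X_t)}=\E\phi(X,Y)
\qquad\text{for }\phi=f\text{ and }\phi=|f|.
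\]
Thus the two sums have means $l(h)-l(g)$ and $\rho(h,g)$, and both have
$\mu=\rho(h,g)$.

Write $s=\sqrt{2\sigma_k}$, $d=\sqrt{\rho(h,g)}$ and
$\hat d=\sqrt{\hat\rho_k(h,g)}$. Apply Lemma~\ref{lem:bernstein} with $b=1/N$
and $u=2L_k$. Except with probability $4e^{-2L_k}=\delta_k^2/|\cH|^2$, both
sums are within $s^2+2sd$ of their means. For the second sum this gives
$\hat d^2\le(d+s)^2$ and $(d-s)^2\le\hat d^2+2s^2$, so
\[
\hat d\le d+s\qquad\text{and}\qquad d\le\hat d+3s.
\]
The first of these gives the right inequality in \eqref{eq:threshold}. The
second gives the left one, since
\[
s^2+2sd\le7s^2+2s\hat d
=14\sigma_k+2\sqrt{2\sigma_k\hat\rho_k(h,g)}\le\Delta_k(h,g).
\]
Summing over at most $|\cH|^2/2$ unordered pairs and over $k$, the failure
probability is at most $\sum_k\delta_k^2/2\le\delta/2$.
\end{proof}

\section{Technical Lemma}

\begin{lem}\label{lem:survivors}
On $\cE$, for every $0\le k\le K$, we have $h^\star\in V_{k+1}$,
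$D_k\subseteq\DIS_k$, and
\begin{equation}\label{eq:survivors}
\max_{h\in V_{k+1}}l(h)-\nu\le\gamma_2\bigl(\sigma_k+\sqrt{\sigma_k\nu}\bigr).
\end{equation}
\end{lem}

\begin{proof}
Suppose that $h^\star\in V_k$ and $D_k\subseteq\DIS_k$, as is true for $k=0$.
Since $l(h^\star)\le l(\hat h_k)$, the left inequality in
\eqref{eq:threshold} gives
$\hat l_k(h^\star)-\hat l_k(\hat h_k)\le\Delta_k(h^\star,\hat h_k)$. So
$h^\star\in V_{k+1}$.

Let $g$ maximize $l$ over $V_{k+1}$, and put $E=l(g)-\nu$. The classifiers
$g$, $h^\star$ and $\hat h_k$ all lie in $V_{k+1}$, so their pairwise
distances are at most $2(\nu+E)$. Therefore
\begin{align*}
E&\le\hat l_k(g)-\hat l_k(h^\star)+\Delta_k(g,h^\star)
&&\text{by \eqref{eq:threshold}}\\
&\le\Delta_k(g,\hat h_k)+\Delta_k(g,h^\star)
&&\text{as $\hat l_k(h^\star)\ge\hat l_k(\hat h_k)$ and $g\in V_{k+1}$}\\
&\le2\gamma_0\Bigl(3\sigma_k+\sqrt{2\sigma_k(\nu+E)}\Bigr)
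&&\text{by \eqref{eq:threshold}}\\
&\le6\gamma_0\sigma_k+3\gamma_0\sqrt{\sigma_k\nu}+4\gamma_0^2\sigma_k+E/2
&&\text{by AM--GM.}
\end{align*}
This proves \eqref{eq:survivors}, since
$\gamma_2\ge9\gamma_0^2\ge12\gamma_0+8\gamma_0^2$.

Finally, if $k<K$, then $D_k\subseteq\DIS_k$ gives $\sigma_k\le\zeta_{k+1}$.
So $V_{k+1}\subseteq B(h^\star,2\nu+\epsilon_{k+1})$ by \eqref{eq:survivors},
and $D_{k+1}\subseteq\DIS_{k+1}$.
\end{proof}

\section{Proof of Consistency}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
We have $m_K\ge m/3$, $n_K\ge n/2$ and $L_K\le5\Lambda$. On $\cE$ we also
have $D_K\subseteq\DIS_K$, so $\sigma_K\le15\bar\sigma$. Now apply
\eqref{eq:survivors} to $\hat h=\hat h_K\in V_{K+1}$.
\end{proof}

\section{Proof of Label Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Work on $\cE$. Round $1$ makes at most one request. For $2\le k\le K$ we have
$D_{k-1}\subseteq D_1\subseteq\DIS_1$, so
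$\sigma_{k-1}\le\zeta L_{k-1}/n_{k-1}\le10\zeta\Lambda/n_k$. By
\eqref{eq:survivors} and $\sqrt{\sigma\nu}\le(\sigma+\nu)/2$,
\[
h^\star\in V_k\subseteq B(h^\star,r_k),\qquad\text{where}\quad
r_k=\gamma_2(\nu+15\zeta\Lambda/n_k).
\]
Round $k$ therefore requests labels only in $R(D_k)\subseteq A(r_k)$. Thus
$U\le1+W$, where $W$ counts the online instances of $S_k$ that lie in
$A(r_k)$, summed over $2\le k\le K$.

The sets $A(r_k)$ are deterministic, so, without conditioning on $\cE$, $W$
is a sum of independent indicators. By Lemma~\ref{lem:bernstein} with $b=1$
and $u=\log(4/\delta)$, we have $W\le2\E W+2\log(4/\delta)$ except with
probability $\delta/2$. Since $A(\cdot)$ is increasing,
$\Pr(A(r_k))\le\tilde\theta(r,\alpha)(r+r_k)$ for every $r\ge2\nu$. Hence
\[
\E W\le\tilde\theta(r,\alpha)\sum_{k=2}^Kn_k(r+r_k)
\le15\gamma_2\,\tilde\theta(r,\alpha)(nr+K\zeta\Lambda),
\]
which proves \eqref{eq:general}.

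For \eqref{eq:labels}, take $r=2\nu+\epsilon_K$. Since $n_{K-1}\ge n/4$, we
have $\zeta_K=\zeta'L_K/n_{K-1}\le20\zeta'\Lambda/n$, and so
$nr\le\gamma_2(n\nu+30\zeta'\Lambda)$.
\end{proof}

\section{Counterexamples}

This section is not needed for the two theorems. In both examples $Y=0$,
$h^\star\equiv0$ and $\nu=0$. We write $\One_x$ for the classifier that
equals $1$ only at $x$.

\begin{proof}[Proof of Proposition~\ref{prop:false}(a)]
Take $n=3$ and a large even $\alpha$, so that $K=2$, $m=9\alpha/2$ and
$\zeta'=\zeta$. Let $\cX=\{a,b\}$, $\Pr(X=a)=1/m$, $\cH=\{h^\star,\One_a\}$,
$Q_0\equiv1$ and $\delta=1/(2m)$. Then $\tilde\theta\le1$ and
$\zeta\le1/(\alpha+1)$. The right side of \eqref{eq:printed} is at most
$2c_1\log(8m)/(\alpha+1)$, which is less than $1$ for large $\alpha$.

With probability $(1-1/m)^{m/3}/m\ge2/(3m)>\delta$, block $S_0$ misses $a$
and the first online instance is $a$. Both classifiers then survive round
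$0$, so this label is requested and $U\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}(b)]
Let $K$ be large and even, $\alpha=2^{K/2}$, $m=3\alpha n/2$, $M=m^3$ and
$\delta=1/4$. With $I=\{1,\dots,M\}$, take
\[
\cX=I\cup\{a,b\},\qquad
\cH=\{h^\star,\One_a\}\cup\{\One_i:i\in I\}.
\]
Give each $i\in I$ mass $1/(2M)$, give $a$ mass $p=3\gamma_2L_1/n$, and give
$b$ the rest. This is possible for large $K$, since $L_1=O(K)$. Let
$Q_0(a)=1/\alpha$, and $Q_0=1$ elsewhere.

\emph{The printed bound is $o(n)$.} Since $m_0/\alpha=n/2$, we have
$\epsilon_1=2p/3$. Hence $\DIS_1=I$ and $\zeta=1/(\alpha+1)$. Next,
$\epsilon_2=\gamma_2L_2/(\alpha+1)\ge p$, so $a\in\DIS_2$. Whenever $k\ge3$
and $a\in\DIS_{k-1}$, we have $\epsilon_k=\gamma_2L_k/2^{k-1}$, which is at
least $p$ if $k\le K-1$. By induction $a\in\DIS_{K-1}$, and so
$\epsilon_K=\gamma_2L_K/2^{K-1}\ge\Lambda/n$. It follows that
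$\tilde\theta(\epsilon_K,\alpha)\le1/\epsilon_K\le n/\Lambda$. The right side
of \eqref{eq:printed} is thus at most $c_1nK/(\alpha+1)=o(n)$.

\emph{The algorithm makes at least $n/3$ requests.} By
Lemma~\ref{lem:survivors}, with probability at least $1-\delta$, the
classifier $h^\star$ survives every round and $D_1\subseteq\DIS_1=I$. In that
case $Q_k\equiv1$ for all $k\ge1$. With probability $1-o(1)$, no point of $I$
is drawn twice among the $m+n$ examples, and at least $n/3$ online instances
lie in $I$.

Suppose all of this happens, and let $i\in I$ be an online instance in $S_k$.
The classifier $\One_i$ agrees with $h^\star$ on all earlier blocks, so it has
passed the same elimination tests. Hence $i\in D_k$, and its label is
requested. Therefore $U\ge n/3$ with probability at least $3/4-o(1)>\delta$.
\end{proof}

Part (a) holds for any positive constants $\gamma_0,\gamma_2$. Part (b) needs
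only $\gamma_2\ge1$ and the survival and inclusion statements of
Lemma~\ref{lem:survivors}, which \cite{YCJ18} also establish for their
constants. So neither failure is caused by our choice of constants.

\end{document}
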